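\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}

\title{Imbalance and Uniqueness of Equilibrium in $RPS$ Games with Countably Many Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rock-Paper-Scissors on a finite tournament has exactly one Nash equilibrium. We show that this fails on countably infinite tournaments, and ask how imbalanced a game must be for uniqueness to return. Let $t_k$ be the supremum, over equilibrium strategies, of the probability left outside the $k$ most likely objects. If an equilibrium exists and $t_k\le k^{-\gamma k}$ for some $\gamma>1/8$ and infinitely many $k$, then the equilibrium is unique. The constant $1/8$ is sharp. More generally, consider the games in which some equilibrium uses every object, and each object has finitely many wins or finitely many losses. A nonempty convex set $K$ is affinely homeomorphic to the set of equilibrium strategies of such a game with $t_k=k^{-(\gamma+o(1))k}$ if and only if $K$ is compact and metrizable and $0\le\gamma\le 1/(4(\dim K+1))$. The games we construct are strongly playable, and their combinatorial imbalance is asymptotically maximal.
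\end{abstract}

\tableofcontents

\section{Introduction: Imbalance and Uniqueness for Infinite Games}

Rock-Paper-Scissors ($RPS$) can be played on any tournament. Fisher and Ryan \cite{FR}, and independently Laffond, Laslier and Le Breton \cite{LLL}, proved that on a finite tournament the game has a unique Nash equilibrium. So when the vertices stand for competing species or for deck archetypes in a card game, the table of who beats whom determines the equilibrium share of each one.

Maimon \cite{Maimon} studies how imbalanced such a game can be when every object must be used in equilibrium. He measures imbalance in two ways, by the degrees of the tournament and by the concentration of the equilibrium, and he extends both to games with countably many objects. His proof of uniqueness \cite[Lemma 1.6]{Maimon} depends on the parity of the number of objects, so it does not cover these infinite games. This suggests our question: \textit{can an infinite $RPS$ have more than one equilibrium, and if so, does enough imbalance prevent it?}

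We will find that the two forms of imbalance give different answers. Asymptotically extremal degrees are compatible with every metrizable compact convex set of equilibria. Concentration, on the other hand, bounds the dimension of this set, and we determine the exact trade-off.

\begin{defi}[$\N$-$RPS$ and Playability, after \cite{Maimon}]
An $\N$-$RPS$, $G$, is a tournament on a countably infinite set $V$ of objects. Its payoff matrix $A$ has $A_{uo}=1$ if $u$ beats $o$, $A_{uo}=-1$ if $o$ beats $u$, and $A_{uu}=0$. A mixed strategy is a probability vector in $\ell^1(V)$, and the set $\Delta(V)$ of these carries the $\ell^1$ metric. The game is \textit{playable} if, in some Nash equilibrium, each object has positive probability for at least one player. It is \textit{strongly playable} if it is playable and every Nash equilibrium has this property. We write
\begin{equation}
N(G)=\{\bv\in\Delta(V): A\bv\le 0\}.
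\end{equation}
\end{defi}

By Lemma \ref{basic}, the Nash equilibria are the pairs in $N(G)\times N(G)$. We therefore call $N(G)$ the \textit{equilibrium set}.

\begin{ex}[Reversing Neighboring Levels]\label{reverse}
The imbalanced $\N$-$RPS$ of \cite{Maimon} has two objects $r_i,p_i$ on each level $i\ge1$. The object $r_i$ beats everything on later levels, $p_i$ loses to everything on later levels, and $p_i$ beats $r_i$. In equilibrium both objects on level $i$ have probability $3^{-i}$.

Now reverse the four edges between levels $i$ and $i+1$, for every $i$. We check in section \ref{systems} that the equilibrium strategies of the new game are those giving probability $s_i/2$ to each of $r_i,p_i$, where
\begin{equation}\label{rec}
4s_{i+2}=s_{i+1}+s_i,\qquad s_1,s_2\ge0,\qquad \tfrac32s_1+2s_2=1.
\end{equation}
Thus the equilibrium set is a segment. Its interior points use every object, while its endpoint $s_1=0$ omits the first level. This game is playable but not strongly playable, which cannot happen with finitely many objects.
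\end{ex}

\subsubsection*{Measuring the Imbalance of an Infinite Game}

For an object $u$, let $e_{min}(u)$ be the smaller of its number of wins and its number of losses. In \cite[Section 2.3]{Maimon}, an $\N$-$RPS$ counts as more imbalanced when fewer of these numbers are infinite, and then when the partial sums of their increasing rearrangement are smaller.

\begin{defi}[Polarized Games]
An $\N$-$RPS$ is \textit{polarized} if $e_{min}(u)$ is finite for every object $u$. A polarized game has \textit{asymptotically maximal combinatorial imbalance} if its objects can be listed as $u_1,u_2,\dots$ with $e_{min}(u_k)=k/2+o(k)$.
\end{defi}

To justify the name, take any $k$ objects of a polarized game, of which $a$ have finitely many losses. Counting edges within the two classes shows that their values of $e_{min}$ sum to at least $\binom a2+\binom{k-a}2\ge k^2/4-k/2$. The definition asks that this bound be met to first order. The imbalanced $\N$-$RPS$ has the sequence $(1,1,2,2,\dots)$, and Example \ref{reverse} has $(3,3,4,4,\dots)$.

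Distributional imbalance is compared in \cite{Maimon} by majorization, using the most balanced equilibrium of each game. We extract a single number from the partial sums that define majorization.

\begin{defi}[Tail Exponent]
For $\bv\in\Delta(V)$, let $t_k(\bv)$ be $1$ minus the sum of the $k$ largest entries of $\bv$. If $N(G)\neq\emptyset$, put
\begin{equation}\label{gamma}
t_k(G)=\sup_{\bv\in N(G)}t_k(\bv),\qquad
\gamma(G)=\limsup_{k\to\infty}\frac{-\ln t_k(G)}{k\ln k}\in[0,\infty].
\end{equation}
We call $\gamma(G)$ the \textit{tail exponent}. Larger values mean more concentrated equilibria.
\end{defi}

Our main result lists all pairs of equilibrium set and tail exponent that occur in playable polarized games. Throughout, $1/\infty=0$ and $1/0=\infty$.

\begin{thm}\label{main}
Let $K$ be a nonempty convex subset of a Hausdorff locally convex space, let $d=\dim K+1\in\{1,2,\dots,\infty\}$, and let $\gamma\in[0,\infty]$. The following are equivalent:
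\begin{enumerate}
\item There is a playable polarized $\N$-$RPS$, $G$, such that $N(G)$ is affinely homeomorphic to $K$ and $\gamma(G)=\gamma$.
\item $K$ is compact and metrizable, and $\gamma\le \dfrac1{4d}$.
\end{enumerate}
When these hold, $G$ can be chosen to be strongly playable, to have asymptotically maximal combinatorial imbalance, and to make the upper limit in \eqref{gamma} a limit.
\end{thm}

For instance, the equilibrium set can be a round disc, and the largest tail exponent of such a game is $1/12$. The bound on the exponent does not need polarization, which gives the threshold for uniqueness.

\begin{cor}\label{unique}
If an $\N$-$RPS$, $G$, has a Nash equilibrium and $\gamma(G)>1/8$, then the equilibrium is unique. There is a strongly playable polarized $\N$-$RPS$ with $\gamma(G)=1/8$ and infinitely many equilibria.
\end{cor}

Section \ref{restrictions} proves that condition 2 is necessary, and section \ref{constructions} proves that it is sufficient. Section \ref{consequences} compares the result with the statistics of \cite{Maimon}. The appendix finds the equilibrium sets of playable games that need not be polarized.

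\subsubsection*{Relation to Earlier Work}

Existence questions for countable games are treated by Holzman \cite{Holzman}, for win-lose games, and by Capraro and Scarsini \cite{CS}, with finitely additive strategies. Constructing a game with prescribed optimal strategies is a classical problem, studied for finite games in \cite{BKS,GS} and for continuous games in \cite{CPR}. There the payoffs are real numbers that may be chosen freely, whereas we may only orient edges.

The closest quantitative work is on finite games. Fisher and Ryan \cite{FR2} study the probabilities that occur in finite tournament games. Hansen, Ibsen-Jensen, Podolskii and Tsigaridas \cite{HIPT} show that the smallest positive probability needed in an $n\times n$ win-lose-draw game is $n^{-n/2+o(n)}$ in the worst case. They use Hadamard's inequality in one direction, and in the other the ill-conditioned matrices of Alon and V\~u \cite{AV}, which build on H\aa stad \cite{Hastad}. These results are the precedent for the scale $k\ln k$ in \eqref{gamma}. We know of no earlier description of the equilibrium sets of infinite tournaments, and of no earlier relation between their dimension and their decay.

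\subsection{Nash Equilibria of $\N$-$RPS$ Games}

We begin with two standard facts. Since $A$ is bounded, $x^\top Ay$ converges absolutely for $x,y\in\ell^1(V)$, and it equals $-y^\top Ax$.

\begin{lem}\label{basic}
The set of Nash equilibria of $G$ is $N(G)\times N(G)$. If $\bv,\bv'\in N(G)$ and $v'_u>0$, then $(A\bv)_u=0$. The game is playable if and only if $N(G)$ contains a strictly positive vector, and then $N(G)=\ker A\cap\Delta(V)$. A playable game is strongly playable if and only if every vector of $N(G)$ is strictly positive.
\end{lem}

\begin{proof}
Copying the opponent earns $0$, so both payoffs vanish in a Nash equilibrium. No pure strategy earns more, so both strategies lie in $N(G)$. Conversely, if $\bv,\bv'\in N(G)$, then $\bv^\top A\bv'$ and $\bv'^\top A\bv$ are non-positive and sum to zero. Hence both vanish, and the pair is a Nash equilibrium. Moreover, each non-positive term $v'_u(A\bv)_u$ vanishes. The last two statements follow by considering the vector $(\bv+\bv')/2$ and the equilibrium $(\bv,\bv)$, respectively.
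\end{proof}

The next lemma is the parity fact behind finite uniqueness; compare \cite[Lemma 1.9]{Maimon}.

\begin{lem}\label{parity}
If $F\subset V$ has even size, then the principal submatrix $A_F$ has odd determinant.
\end{lem}

\begin{proof}
Let $J$ be the all-ones matrix. Modulo $2$ we have $A_F\equiv J+I$ and $(J+I)^2\equiv I$.
\end{proof}

\section{Restrictions Imposed by Imbalance}\label{restrictions}

\subsection{Combinatorial Imbalance Forces Compactness}

\begin{lem}\label{compact}
If $G$ is a playable polarized $\N$-$RPS$, then $N(G)$ is compact.
\end{lem}

\begin{proof}
Let $\sigma_u=1$ if $u$ has finitely many losses, and $\sigma_u=-1$ otherwise. Row $u$ of $A$ then differs from the constant $\sigma_u$ in finitely many places.

Any sequence in $N(G)$ has a subsequence $\bv^n$ that converges entrywise to some $\bv\ge0$ of total mass $1-a$, with $a\ge0$. By Lemma \ref{basic},
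\begin{equation}
0=(A\bv^n)_u=\sigma_u+\sum_o(A_{uo}-\sigma_u)v^n_o .
\end{equation}
The sum is finite, so in the limit $(A\bv)_u=-a\sigma_u$ for every $u$. As $u$ runs to infinity through $V$, dominated convergence gives $(A\bv)_u=-\sum_oA_{ou}v_o\to-\sigma\cdot\bv$. Hence $|\sigma\cdot\bv|=a$, and
\begin{equation}
0=|\bv^\top A\bv|=a\,|\sigma\cdot\bv|=a^2 .
\end{equation}
So $\bv\in N(G)$. Entrywise convergence of probability vectors to a probability vector implies convergence in $\ell^1$.
\end{proof}

\subsection{Distributional Imbalance Bounds the Dimension}

An equilibrium with a small tail is almost a kernel vector of a finite submatrix, and Lemma \ref{parity} limits how close it can come. For one strategy in a finite game, comparing an integer determinant with Hadamard's inequality is standard \cite[Proposition 1]{HIPT}. The additional point here is that the payoff between two truncated equilibria is of second order in their tails. As a result, each independent equilibrium contributes its own factor.

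\begin{lem}\label{lower}
Let $G$ be an $\N$-$RPS$ such that $N(G)$ contains $d$ affinely independent vectors, where $1\le d<\infty$. Assume that $d\ge2$ or that $G$ is playable. Then there is $c>0$ such that, for all $k$,
\begin{equation}
t_k(G)\ge c\,(k+d+1)^{-(k+d+1)/(4d)} .
\end{equation}
In particular, $\gamma(G)\le 1/(4d)$.
\end{lem}

\begin{proof}
Call the vectors $\bv^1,\dots,\bv^d$. As each has sum $1$, they are linearly independent. Let $W$ be the union of the supports of all vectors in $N(G)$. By Lemma \ref{basic}, $A_W\bv^a=0$ for each $a$. If $W$ were finite, then $G$ would not be playable, and Lemma \ref{parity} would give $d\le\dim\ker A_W\le1$. So $W$ is infinite. For the rest of the proof we work on $W$ and write $A$ for $A_W$.

Fix a set $D$ of $d$ objects with $\beta=|\det(v^a_u)_{u\in D,\,a\le d}|>0$. Let $F\supseteq D$ have even size $n$. Write $\bv^a=x^a+y^a$, where $x^a$ is supported in $F$ and $y^a$ outside $F$, and put $\epsilon_a=\|y^a\|_1$. Since $Ax^a=-Ay^a$,
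\begin{equation}\label{second}
|(Ax^a)_u|\le\epsilon_a,\qquad
|(x^a)^\top Ax^b|=|(Ax^a)^\top y^b|=|(Ay^a)^\top y^b|\le\epsilon_a\epsilon_b .
\end{equation}
Let $P$ be the $n\times n$ matrix whose columns are $x^1,\dots,x^d$, followed by the coordinate vectors of $F\setminus D$. Then $|\det P|=\beta$, so $B=P^\top A_FP$ has $|\det B|\ge\beta^2$ by Lemma \ref{parity}. Set $\epsilon_i=1$ for $d<i\le n$. By \eqref{second}, $|B_{ij}|\le\epsilon_i\epsilon_j$ for all $i,j$. Factoring these numbers out of the rows and columns and applying Hadamard's inequality gives $|\det B|\le(\epsilon_1\cdots\epsilon_d)^2n^{n/2}$. Therefore,
\begin{equation}
\epsilon_1\cdots\epsilon_d\ge\beta\, n^{-n/4}.
\end{equation}

Now let $\bar\bv\in N(G)$ be the average of the $\bv^a$. Choose $F$ of even size $n\le k+d+1$ containing $D$ and the $k$ most likely objects of $\bar\bv$. Then
\begin{equation}
t_k(G)\ge t_k(\bar\bv)\ge\frac{\epsilon_1+\dots+\epsilon_d}{d}\ge(\epsilon_1\cdots\epsilon_d)^{1/d}\ge\beta^{1/d}n^{-n/(4d)},
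\end{equation}
which proves the lemma.
\end{proof}

Lemmas \ref{compact} and \ref{lower} show that condition 1 of Theorem \ref{main} implies condition 2. When $K$ has infinite dimension, we apply Lemma \ref{lower} with every finite $d$. The case $d=2$ of Lemma \ref{lower} is the first assertion of Corollary \ref{unique}.

\section{$RPS$ Constructions with Prescribed Equilibria}\label{constructions}

\subsection{Building Games from Linear Systems}\label{systems}

The imbalanced $\N$-$RPS$ is built from pairs $r_i,p_i$. We keep the pairs but vary the edges between them, so that each pair enforces one linear equation of our choice.

\begin{defi}[System]
A \textit{system} consists of variables $s_i$, divided into finite nonempty \textit{stages} numbered $1,2,\dots$, with one equation for each variable,
\begin{equation}
s_i=2\sum_jC_{ij}s_j,\qquad C_{ij}\in\{-1,0,1\}.
\end{equation}
We say that $i$ \textit{uses} $j$ if $C_{ij}\ne0$. We require that no variable uses itself, that no two variables use each other, and that no variable uses one from an earlier stage. A \textit{solution} is an absolutely summable real vector satisfying all the equations.
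\end{defi}

\begin{defi}[The Game of a System]
Number the variables. Let $E_{ij}=\operatorname{sign}(j-i)$ if $C_{ij}=C_{ji}=0$, and $E_{ij}=0$ otherwise. The game $G(C)$ has objects $r_i=(i,1)$ and $p_i=(i,-1)$, with payoffs
\begin{equation}\label{payoff}
A_{(i,\alpha),(j,\beta)}=
\begin{cases}
\alpha C_{ij}-\beta C_{ji}+\alpha\beta E_{ij}, & i\ne j,\\
(\beta-\alpha)/2, & i=j.
\end{cases}
\end{equation}
\end{defi}

This matrix is skew-symmetric. For $i\ne j$ exactly one of its three terms is nonzero, so $G(C)$ is an $\N$-$RPS$. Placing a matrix opposite its negative transpose is the classical way to symmetrize a game \cite{GKT}, and $2\times2$ blocks are used to remove draws in \cite[Proposition 14]{HIPT}.

\begin{lem}\label{double}
Suppose that a system $C$ has a strictly positive solution. Then $G(C)$ is playable, and $N(G(C))$ consists exactly of the vectors $v_{r_i}=v_{p_i}=s_i/2$, where $s$ is a non-negative solution with sum $1$.
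\end{lem}

\begin{proof}
For a probability vector $\bv$, put $s_i=v_{r_i}+v_{p_i}$ and $\delta_i=v_{r_i}-v_{p_i}$. By \eqref{payoff},
\begin{equation}
(A\bv)_{(i,\alpha)}=\alpha\left(Cs+E\delta-\tfrac12s\right)_i+\left(\tfrac12\delta-C^\top\delta\right)_i .
\end{equation}
So $A\bv=0$ if and only if $(I-2C^\top)\delta=0$ and $s=2Cs+2E\delta$. The rows of $I-2C^\top$ that belong to the first $m$ stages involve only those stages. They form a finite square matrix congruent to $I$ modulo $2$, which is invertible. Hence the first condition says that $\delta=0$, and the second becomes $s=2Cs$. Lemma \ref{basic} finishes the proof.
\end{proof}

With one variable per stage and $C_{ij}=1$ for all $j>i$, we recover the imbalanced $\N$-$RPS$. Its equations force $s_i=3s_{i+1}$, so that game does have a unique equilibrium.

Example \ref{reverse} changes $C_{i,i+1}$ to $-1$. Its equations say that $s_i+2s_{i+1}-2\sum_{j\ge i+2}s_j$ vanishes for all $i$. For summable $s$ this expression tends to $0$, so it vanishes exactly when it is independent of $i$. That condition is the recursion in \eqref{rec}. Non-negative $s_1,s_2$ generate a non-negative, geometrically decaying sequence, whose sum is $\frac32s_1+2s_2$ by the first equation. This verifies the example.

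\subsubsection*{Hadamard Matrices Produce Rapid Decay}

To match Lemma \ref{lower}, we need $n$ variables that multiply a given variable by about $n^{n/2}$. Gains of this order are obtained from Hadamard matrices in \cite{Hastad,AV}. We give a direct construction that also keeps every variable positive and respects the rules of a system.

Let $w\ge2$ be a power of two. Let $H$ be the Sylvester--Hadamard matrix of order $w$, that is, a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $H^2=wI$, and the first column of $H$ is all ones.

\begin{defi}[Amplifier]
The \textit{amplifier of width $w$} with input variable $z$ has $4w$ variables, arranged as vectors $y^1,\dots,y^4\in\R^w$. Its equations are
\begin{equation}
y^l=2Hy^{l-1}\quad(l=1,2,3,4),\qquad\text{where } y^0\text{ denotes }(y^4_2,\dots,y^4_w,z).
\end{equation}
Its \textit{output} is $y^4_1$.
\end{defi}

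The four vectors use one another in a cycle of length four. Hence no variable uses itself, and no two use each other.

\begin{lem}\label{amp}
For each value of $z$, the amplifier equations have a unique solution. The output is $(4w)^{2w}z$, and each variable is $z$ times a constant in $[1,(4w)^{2w}]$.
\end{lem}

\begin{proof}
Put $q=16w^2$, so that $(2H)^4=qI$. Eliminating $y^1,y^2,y^3$ leaves $y^4=qy^0$. This says $y^4_w=qz$ and $y^4_i=qy^4_{i+1}$ for $i<w$, so $y^4_i=q^{w+1-i}z$.

For the bounds, take $z=1$. The first entry of $y^0$ is $q^{w-1}$, and the others are at least $1$ and sum to at most $q^{w-1}/2$. As the first column of $H$ is all ones, the entries of $y^1$ lie in $[q^{w-1},3q^{w-1}]$. Finally, $y^2=4wy^0$, $y^3=4wy^1$, and $12w\le q$.
\end{proof}

\subsubsection*{A Few Extra Variables Polarize the Game}

Rows of $C$ with finite support do not give a polarized game. We want each row to be eventually $1$, which places the entire tail of the solution in every equation. Example \ref{reverse} shows that equations of this kind can have unintended solutions. The next two lemmas insert the tail without creating any.

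\begin{defi}[Bisected Stage]
A stage is \textit{bisected} if its variables can be given signs $\sigma_i=\pm1$ such that $\sum_i\sigma_i=0$ and $\sum_i\sigma_iC_{ij}=0$ for every variable $j$ of the system. Both sums run over the stage.
\end{defi}

\begin{lem}\label{bisect}
Suppose that a stage has $n\ge2$ variables, which together use a set $U$ with $2\le|U|\le2n$. The stage can be made bisected by adding $O(\sqrt{n\ln n})$ variables, each equal to twice the sum of a nonempty subset of $U$.
\end{lem}

\begin{proof}
We start with the usual random signing from discrepancy theory. Let $L=\lceil\sqrt{2n\ln(8n)}\rceil$, and choose the $\sigma_i$ independently and uniformly. By Hoeffding's inequality, each of the sums $\sum_i\sigma_i$ and $c_j=\sum_i\sigma_iC_{ij}$, for $j\in U$, exceeds $L$ in absolute value with probability at most $2e^{-L^2/(2n)}\le1/(4n)$. There are at most $2n+1$ sums, so we can fix signs for which none does.

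For $t=1,\dots,L$, add a variable of sign $-1$ for the subset $\{j:c_j\ge t\}$ and one of sign $+1$ for the subset $\{j:c_j\le-t\}$, omitting empty subsets. This cancels every $c_j$, and leaves the sum of the signs at most $3L$ in absolute value.

Fix distinct $j,j'\in U$. Adding three variables for the subsets $\{j\},\{j'\},\{j,j'\}$, with signs $\pm(1,1,-1)$, changes the sum of the signs by $\pm1$ and changes no $c_j$. At most $3L$ such triples finish the bisection.
\end{proof}

No variable uses the new ones, so the result is still a system.

\begin{lem}\label{polarize}
Let $C$ be a system in which every stage is bisected and stage $m$ uses only stages $m$ and $m+1$. Let $R_m$ denote the sum of the variables in stage $m$ of $C$. There is a system $C'$, having the variables of $C$ and two more variables $g_m,\bar g_m$ in each stage $m$, such that:
\begin{enumerate}
\item $C'_{ij}=1$ whenever $j$ is at least three stages later than $i$.
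\item The solutions of $C'$ are exactly the solutions of $C$, extended by $g_m=2R_m$ and $\bar g_m=R_m-4R_{m+1}$.
\item In any solution of $C'$, the variables in stages $m,m+1,\dots$ sum to $4R_m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $R_m^+$ be the sum of the old variables of sign $+1$ in stage $m$. Let $T_m$ be the sum of all variables, old and new, in stages $m,m+1,\dots$, and put
\begin{equation}
h_m=T_m-2g_m .
\end{equation}
As a linear form, $h_m$ has coefficient $-1$ on $g_m$, coefficient $1$ on every other variable from stage $m$ on, and no other terms. The equations of $C'$ in stage $m$ are
\begin{equation}\label{newsystem}
\begin{split}
s_i&=2\big((Cs)_i+h_{m+2}\big),\\
g_m&=2\big(R_m+h_{m+2}\big),\\
\bar g_m&=2\big(R_m^+-g_{m+1}+h_{m+2}\big).
\end{split}
\end{equation}
The terms other than $h_{m+2}$ lie in stages $m$ and $m+1$, so all coefficients are in $\{-1,0,1\}$. Nothing in stage $m$ uses $g_m$ or $\bar g_m$. Thus $C'$ is a system, and it has property 1.

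Take a solution of $C'$. Sum the first line of \eqref{newsystem} over stage $m$ with the signs $\sigma_i$. The right side cancels because the stage is bisected, so $2R_m^+=R_m$. The other two lines then give
\begin{equation}
R_m+\bar g_m=2R_m+2h_{m+2}-2g_{m+1}=g_m-2g_{m+1}.
\end{equation}
So stage $m$ of $C'$ has sum $2g_m-2g_{m+1}$. Summability gives $g_m\to0$, and telescoping gives $T_m=2g_m$. Hence every $h_m$ is zero. Now \eqref{newsystem} reduces to the equations of $C$ and the formulas in property 2, and $T_m=4R_m$.

Conversely, take a solution of $C$ and extend it by those formulas. The result is summable, and again $2R_m^+=R_m$. Stage $m$ has sum $4R_m-4R_{m+1}$, so $T_m=4R_m=2g_m$. Thus every $h_m$ is zero, and \eqref{newsystem} holds.
\end{proof}

\subsection{Every Permitted Set and Exponent Occurs}

We now prove that condition 2 of Theorem \ref{main} implies condition 1, with the additional properties stated there. Fix $K$, $d$ and $\gamma$ satisfying condition 2.

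The points of $K$ are separated by $d-1$ continuous affine functions, which means countably many when $d=\infty$. For finite $d$ these are coordinates on the affine hull. For $d=\infty$, continuous linear functionals separate points, and countably many suffice because the complement of the diagonal in $K\times K$ is Lindel\"of. After rescaling these functions and adjoining a constant, we may assume that
\begin{equation}
K\subseteq\{x\in[1,2]^d:x_1=1\},
\end{equation}
where $\R^d$ has the product topology.

A \textit{test} is a finitely supported integer vector $f$ with $f\cdot x>0$ for all $x\in K$. List the tests as $f^1,f^2,\dots$. They determine $K$ in the following sense:
\begin{equation}\label{tests}
\text{if } y\in\R^d,\ y_1=1,\text{ and } f^j\cdot y\ge0\text{ for all }j,\text{ then } y\in K.
\end{equation}
Indeed, if $y\notin K$, the Hahn--Banach theorem gives a finitely supported real $f$ with $f\cdot y<0<\min_{x\in K}f\cdot x$, the constant term being absorbed in $f_1$. A close rational approximation with the same support has the same property, and clearing denominators produces a test.

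\subsubsection*{The System}

For $m\ge1$, define
\begin{equation}
\begin{gathered}
w_m=2^{\lfloor\sqrt m\rfloor},\qquad Q_m=(4w_m)^{2w_m},\qquad \mu_m=(Q_1\cdots Q_{m-1})^{-1},\\
d_m=\min(d,m),\qquad b_m=\lceil w_m\min(4m,1/\gamma)\rceil .
\end{gathered}
\end{equation}
The hypothesis $\gamma\le1/(4d)$ gives $4d_mw_m\le b_m\le 4mw_m$. We build a system $C$ in four steps.

\textit{Step 1.} For each $a\le d_m$, place in stage $m$ an amplifier of width $w_m$. Name its output $z_{m,a}$, and let its input be $z_{m+1,a}$. Add $b_m-4d_mw_m$ further variables, each with equation $s=2z_{m,1}$. We call these $b_m$ variables the \textit{main variables} of stage $m$.

By Lemma \ref{amp}, $z_{m,a}=Q_mz_{m+1,a}$. So the assignments that satisfy the equations, summable or not, correspond linearly and bijectively to the vectors $x\in\R^d$, through
\begin{equation}
z_{m,a}=\mu_mx_a .
\end{equation}
Steps 2--4 only add variables determined by existing ones, so this correspondence persists.

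\textit{Step 2.} Choose $2\le m_1<m_2<\cdots$ such that $f^j$ is supported in $\{1,\dots,d_{m_j}\}$ and $\|f^j\|_1\le m_j$. In stage $m=m_j$, add $|f^j_a|$ variables with equation $s=2z_{m,a}$, for each $a$. Then add one \textit{test variable}, equal to twice the signed sum of these, where the variables for $a$ carry the sign of $f^j_a$. Its value is $4\mu_m\,f^j\cdot x$. This step adds at most $m+1$ variables to stage $m$.

\textit{Step 3.} Apply Lemma \ref{bisect} to every stage. Its hypothesis holds, since stage $m$ uses only its own variables and $d_m$ inputs.

Before the last step, we estimate the variables for $x\in K$. All are strictly positive. The main variables of stage $m$ lie in $[\mu_{m+1},2\mu_m]$. The stage has $O(mw_m)$ variables, each of size $O(mw_m\mu_m)$. Since $m^2=O(w_m)$, the sum $R_m$ of the stage satisfies
\begin{equation}\label{mass}
\mu_m\le R_m=O(w_m^3\mu_m),
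\end{equation}
uniformly on $K$. In particular, each $x\in K$ gives a summable assignment. As $w_{m+1}\le2w_m$ and $\mu_{m+1}=\mu_m/Q_m$, there is an $m_0$ such that, for all $m\ge m_0$,
\begin{equation}\label{ratio}
R_m>4R_{m+1}\qquad\text{for all }x\in K.
\end{equation}

\textit{Step 4.} For $m=m_0-1,\dots,1$ in turn, add to stage $m$ enough pairs of variables with equation $s=2z_{m,1}$ to make \eqref{ratio} hold. Giving the members of each pair opposite signs keeps the stage bisected. Only finitely many stages change, so \eqref{mass} remains true.

The system $C$ now satisfies the hypotheses of Lemma \ref{polarize}. Our game is $G=G(C')$.

\subsubsection*{The Equilibrium Set is $K$}

Stage $1$ has a single amplifier and no test, so $R_1=cx_1$ for a constant $c>0$. By Lemma \ref{polarize}, a solution of $C'$ with parameter $x$ therefore has total sum $4cx_1$.

For $x\in K$, let $s(x)$ be this solution. It is strictly positive, the variables $\bar g_m$ being positive by \eqref{ratio}, and its sum is $4c$. Conversely, take a non-negative solution of $C'$ with sum $4c$. Its parameter has $x_1=1$, and its test variables show that $f^j\cdot x\ge0$ for all $j$. By \eqref{tests}, $x\in K$.

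Lemma \ref{double} now shows that $N(G)$ is the image of $K$ under the map
\begin{equation}
x\mapsto\bv(x),\qquad v_{r_i}(x)=v_{p_i}(x)=\frac{s_i(x)}{8c}.
\end{equation}
This map is affine and injective. Each coordinate is continuous, and the mass beyond stage $m$ is $R_{m+1}/c$, which tends to zero uniformly. So the map is continuous into $\ell^1$, and it is a homeomorphism onto $N(G)$ because $K$ is compact. Every $\bv(x)$ is strictly positive, so $G$ is strongly playable.

\subsubsection*{The Combinatorial Imbalance is Asymptotically Maximal}

Let $B_m=b_1+\dots+b_m$, and let $M_m$ be the number of variables in the first $m$ stages of $C'$. Steps 2--4 and Lemma \ref{polarize} add $o(b_m)$ variables to stage $m$, so $M_m\sim B_m$. For large $m$ and $m-\sqrt m\le j\le m$, we have $w_j\ge w_{m+1}/2$ and $j\ge(m+1)/2$, and hence $b_j\ge b_{m+1}/8$. Thus $b_{m+1}=o(B_m)$, and
\begin{equation}\label{slow}
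M_{m+1}\sim M_m\sim B_m .
\end{equation}

Let $i$ be in stage $m$. If $j$ is in an earlier stage, then $C'_{ij}=0$, so the payoff \eqref{payoff} changes sign with $\beta$. Each of $r_i,p_i$ therefore beats exactly one of $r_j,p_j$. If $j$ is in stage $m+3$ or later, then $C'_{ij}=1$, so $r_i$ beats both $r_j$ and $p_j$, while $p_i$ loses to both. Hence $G$ is polarized, and for $u\in\{r_i,p_i\}$,
\begin{equation}
M_{m-1}\le e_{min}(u)\le M_{m-1}+2(M_{m+2}-M_{m-1}).
\end{equation}
List the objects stage by stage. If $u_k$ comes from stage $m$, then $2M_{m-1}<k\le2M_m$. By \eqref{slow}, $e_{min}(u_k)=k/2+o(k)$.

\subsubsection*{The Tail Exponent is $\gamma$}

Let $S_m=w_1+\dots+w_m$. Since $w_m/b_m\to\gamma$, we have $S_m/B_m\to\gamma$. Also $S_m\le B_m\le4mS_m$ and $\ln m=o(\ln S_m)$, so $\ln S_m\sim\ln(2B_m)$. Convexity of $t\ln t$ and the bound $w_j\le S_m$ give
\begin{equation}
S_m\ln(S_m/m)\le\sum_{j\le m}w_j\ln w_j\le S_m\ln S_m .
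\end{equation}
Combining these estimates,
\begin{equation}\label{mu}
-\ln\mu_{m+1}=\sum_{j\le m}2w_j\ln(4w_j)=(\gamma+o(1))\,2B_m\ln(2B_m).
\end{equation}

Given a large $k$, first take the largest $m$ with $2M_m\le k$. The first $m$ stages contain at most $k$ objects, so by \eqref{mass},
\begin{equation}
t_k(G)\le\max_{x\in K}R_{m+1}/c=O(w_m^3\mu_{m+1})=O(k^3\mu_{m+1}).
\end{equation}
Next take the least $m'$ with $2B_{m'}>k$. The main variables of the first $m'$ stages supply more than $k$ objects, each with probability at least $\mu_{m'+1}/(8c)$ in every equilibrium. So $t_k(G)\ge\mu_{m'+1}/(8c)$.

By \eqref{slow}, both $2B_m$ and $2B_{m'}$ are asymptotic to $k$. Equation \eqref{mu} then gives
\begin{equation}
-\ln t_k(G)=(\gamma+o(1))\,k\ln k .
\end{equation}
This completes the proof of Theorem \ref{main}. Taking $K$ to be a segment and $\gamma=1/8$ completes the proof of Corollary \ref{unique}. \qed

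\section{Two Consequences: Ties, Entropy and Majorization}\label{consequences}

\subsection{Approximate Ties and Entropy Do Not Detect Uniqueness}

The main distributional statistics in \cite{Maimon} are the probability of a tie and the entropy of the equilibrium. For the imbalanced $\N$-$RPS$ these are $1/4$ and, per player, $\frac32\ln3$. Being close to these values does not imply uniqueness.

To see this, make the reversal of Example \ref{reverse} only for $i>n$. By Lemma \ref{double}, the equilibrium strategies give probability $3^{-i}$ to $r_i$ and $p_i$ for $i\le n$. They spread the remaining mass $3^{-n}$ according to an arbitrary equilibrium strategy of Example \ref{reverse}. The latter strategies decay at a uniform geometric rate, so their entropies are bounded. As $n\to\infty$, both statistics therefore converge to the values above, uniformly over equilibria, while each game keeps a segment of equilibria. This is why our criterion for uniqueness concerns the rarest objects.

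\subsection{The Imbalanced $\N$-$RPS$ Does Not Majorize Every Playable Game}

It is asserted in \cite[Section 3.1]{Maimon} that $(\frac13,\frac13,\frac19,\frac19,\dots)$ majorizes the equilibrium of every playable $\N$-$RPS$. That would force $t_{2k}(G)\ge3^{-k}$, and so $\gamma(G)=0$. Theorem \ref{main}, with $K$ a point and $\gamma=1/4$, gives a counterexample that is polarized and has a unique equilibrium. The argument in \cite{Maimon} bounds each probability under the assumption that the preceding ones are maximal, which is a lexicographic comparison. None of our proofs uses the majorization assertion.

\section{Appendix: Games That Need Not Be Polarized}

Polarization was needed in section \ref{restrictions} only for compactness. Without it, the equilibrium set is subject to no restriction beyond the obvious one.

\begin{thm}
Up to affine homeomorphism, the equilibrium sets of playable $\N$-$RPS$ games are exactly the nonempty closed convex subsets of $\Delta(\N)$. Each of them occurs for a strongly playable game.
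\end{thm}

\begin{proof}
The rows of $A$ are bounded, so $N(G)$ is closed and convex.

Conversely, let $K\subseteq\Delta(\N)$ be nonempty, closed and convex. After averaging each point of $K$ with a fixed strictly positive probability vector, we may assume that all points of $K$ are strictly positive. For each $y\in\Delta(\N)\setminus K$, the Hahn--Banach theorem gives $f\in\ell^\infty$ with $\|f\|_\infty\le1/4$ and $f\cdot y<0<\inf_{x\in K}f\cdot x$. By the Lindel\"of property, there is a sequence $f^1,f^2,\dots$ of these vectors such that
\begin{equation}
K=\{x\in\Delta(\N):f^j\cdot x\ge0\text{ for all }j\}.
\end{equation}

For $a,t\ge1$, place a variable $z_{a,t}$ in stage $a+t$, with equation $z_{a,t}=2z_{a,t+1}$. The summable assignments satisfying these equations are $z_{a,t}=2^{-t}x_a$, for $x\in\ell^1$. If $\|\phi\|_\infty\le1$, we can expand each entry as $\phi_a=\sum_{t\ge1}\varepsilon_{a,t}2^{-t}$ with $\varepsilon_{a,t}=\pm1$. A variable in stage $j$ may then be given the equation
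\begin{equation}
s=2\sum_{a,t\ge1}\varepsilon_{a,t}\,z_{a,j+t},
\end{equation}
and its value is $2^{1-j}\phi\cdot x$. Add two such variables to each stage $j$, one for $\phi=f^j$ and one for $\phi=\frac12\mathbf 1-f^j$. Their sum is $2^{-j}\sum_ax_a$, so the whole solution has sum $2\sum_ax_a$.

The non-negative solutions with sum $2$ therefore correspond exactly to the points $x\in K$, and all of them are strictly positive. The solution is a bounded linear function of $x\in\ell^1$, and $x$ is recovered continuously by $x_a=2z_{a,1}$. Lemma \ref{double} gives the required game.
\end{proof}

\end{document}
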